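\documentclass{article}
\usepackage{amssymb,mathtools,geometry,amsthm}
\usepackage[colorlinks=false]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\bin}{\{0,1\}}
\newcommand{\LZ}{\mathrm{LZ}}
\newcommand{\FSTsize}[1]{\mathrm{FST}^{\leq #1}}
\newcommand{\D}[1]{D_{\mathrm{FS}}^{#1}}
\newcommand{\res}{\upharpoonright}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Pushdown Depth via a Champernowne Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jordon and Moser proved that for each $0<\beta<1/2$ some binary sequence has pushdown depth level at least $1/2-\beta$ and finite-state depth level below $\beta$. With a second construction they proved the same for Lempel-Ziv depth in place of finite-state depth. This paper gives one short proof of a statement stronger than both. A single explicit sequence, which lists all binary strings in order of length, has pushdown depth level at least $1/2-\beta$ for every such $\beta$ and is neither finite-state deep nor Lempel-Ziv deep. The proof consists of a counting argument and a compressor with one rule: pop a block if it is on top of the stack, and otherwise push its reversal. Short proofs of the remaining separations between the three notions are also given.
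\end{abstract}

\section{Introduction}

Bennett's logical depth \cite{Bennett} singles out objects whose regularities are visible only to an observer with substantial resources. Feasible versions of it compare a weak class of compressors with a strong one, and call a sequence deep if the strong class saves a constant fraction of the length of its prefixes over the weak class. This fraction is the \emph{depth level}. Doty and Moser \cite{DM} defined finite-state depth (FS-depth) by comparing small transducers with larger ones. Jordon and Moser \cite{JM} defined pushdown depth (PD-depth), which compares unary stacks with binary stacks, and Lempel-Ziv depth (LZ-depth), which compares finite-state compressors with the Lempel-Ziv 78 algorithm.

The main result of \cite{JM} is the separation of PD-depth from FS-depth in the direction that earlier work had left open. For each $0<\beta<1/2$ there is a sequence of PD-depth level at least $1/2-\beta$ and FS-depth level below $\beta$ \cite[Theorem 4.7]{JM}. Another sequence does the same for LZ-depth \cite[Theorem 5.9]{JM}. Both are taken from Mayordomo, Moser and Perifel \cite{MMP}. They consist of strings followed by their reversals, with a run of ones as a flag that tells the compressor when to start popping. The data must then avoid the flag, and the compressor needs phases for finding the flag, removing it, checking the reversal and escaping from errors. The lower bounds are proved separately for the two sequences, one by Kolmogorov complexity and one by estimates on flag-free strings. Avoiding the flag also costs entropy, which is why those sequences depend on $\beta$.

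In this paper we do without flags. Our compressor cancels blocks on its stack as one reduces a word in a group. An aligned string followed by its reversal leaves the stack as it was, so exactly half of its blocks are pops, and the compressor never has to locate the middle. With no string forbidden, we can use a sequence that lists \emph{every} string, and for such a sequence all three lower bounds come from one count. The result is Theorem \ref{thm:main}: one sequence has PD-depth level at least $1/2-\beta$ for all $0<\beta<1/2$, and is neither FS-deep nor LZ-deep. This contains both theorems above. Its proof occupies Sections \ref{sec:lower} and \ref{sec:upper} and uses only the definitions.

The ingredients have earlier sources. The cancellation rule is due to Carton and Perifel \cite{CP}, who applied it to single letters to compress a normal sequence over any alphabet of at least seven letters. Mirrored sequences were used against finite-state machines by Doty and Nichols \cite{DN}. Listings in which palindromes are set aside and other strings are paired with their reversals appear, with flags, in \cite{AMM,MMP}. Our count is a form of Ziv and Lempel's argument about distinct phrases \cite{ZL}. That a counter carries little information across a short window is used in \cite{BCH}, in \cite[Remark 2.10]{JM}, and recently for predictors in \cite{CFBM}. What we add is to run the cancellation rule on blocks of bits with a prefix code, which brings the ratio arbitrarily close to $1/2$ over the binary alphabet, and to order the full listing so that it suits all block lengths $2^s$ at once.

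Section \ref{sec:converse}, which the main theorem does not need, proves the other separations of \cite{JM} with the same tools. The constructions there follow \cite{JM} and \cite{MMP}.

\section{Preliminaries}

The models and depth notions are those of \cite{JM}.

\subsection{Notation}

Strings and sequences are binary and logarithms are in base $2$. We write $\lambda$ for the empty string, $|x|$ for the length of $x$, $x^{-1}$ for its reversal, and $S\res N$ for the first $N$ bits of a sequence $S$. For real $m\geq0$ there are fewer than $2^{m+1}$ strings of length less than $m$.

\subsection{Finite-State Transducers}

A \emph{finite-state transducer (FST)} $T$ is a deterministic finite automaton that writes a string, possibly empty, on each transition. Its output on input $y$ is $T(y)$, or $T_q(y)$ if it is started in state $q$. Fix a binary representation of FSTs, and let $\FSTsize{k}$ be the finite set of those with a description of at most $k$ bits. Put
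\[
\D{k}(x)=\min\{|y| : T(y)=x \text{ for some } T\in\FSTsize{k}\},
\]
where $\min\emptyset=\infty$. This is non-increasing in $k$. An FST is \emph{information lossless} (an ILFST) if its output and final state together determine its input.

\subsection{Pushdown Compressors}

A \emph{pushdown compressor} $C$ is a deterministic machine with a finite set $Q$ of states and a stack. The stack holds bits above a bottom marker $z_0$, which is never removed, and is written with its top on the left. Depending on the state, the next input bit and the top symbol, $C$ changes state, writes a string, and replaces the top symbol by a string. It may also pop a symbol without reading or writing. At most $c$ such \emph{$\lambda$-transitions} occur in a row, for a constant $c$. The compressor is an \emph{ILPDC} if its output $C(x)$ and final state together determine the input $x$. It is an \emph{ILUPDC} if in addition it only ever pushes the symbol $0$. Every ILFST, including the identity, is an ILUPDC that ignores its stack.

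Define $C(x\mid w)$ by $C(wx)=C(w)\,C(x\mid w)$. We use two facts about an ILPDC.
\begin{itemize}
\item[(P1)] For fixed $w$, the string $C(x\mid w)$ and the state after $wx$ determine $x$.
\item[(P2)] For $|x|=n$, the string $C(x\mid w)$ and the state after $wx$ depend on $w$ only through the \emph{$n$-view} after $w$. By this we mean the state and the top $(c+1)n+1$ stack symbols, or the whole stack if it is shorter.
\end{itemize}
The first is losslessness. The second holds because each input bit, with the $\lambda$-transitions after it, lowers the stack by at most $c+1$.

\subsection{Lempel-Ziv 78}

The algorithm $\LZ$ \cite{ZL} cuts its input into \emph{phrases}, each being the shortest non-empty prefix of the remaining input that is not yet a phrase. A leftover at the end forms a last, repeated phrase. The \emph{codeword} of a phrase is a pointer to the phrase obtained by deleting its last bit, followed by that bit, and $\LZ(x)$ is the concatenation of the codewords. We allow either usual convention for pointers: the $i$th phrase uses $\lceil\log i\rceil$ bits, or a fixed prefix-free code of logarithmic length is used. In both cases $\LZ$ is injective and the $i$th codeword has $O(\log(i+1))$ bits. Also, fewer than $2^{m+1}$ distinct phrases of a parsing have codewords shorter than $m$. In the first convention this is because such a phrase has $i<2^m$, and in the second because distinct phrases have distinct codewords.

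\subsection{Depth Levels}

\begin{definition}
Let $S$ be a sequence and $\alpha>0$.
\begin{enumerate}
\item FS-depth$(S)\geq\alpha$ if for each $k$ there is a $k'$ with $\D{k}(S\res N)-\D{k'}(S\res N)\geq\alpha N$ for infinitely many $N$.
\item PD-depth$(S)\geq\alpha$ if for each ILUPDC $C$ there is an ILPDC $C'$ with $|C(S\res N)|-|C'(S\res N)|\geq\alpha N$ for all large $N$.
\item LZ-depth$(S)\geq\alpha$ if each ILFST $C$ has $|C(S\res N)|-|\LZ(S\res N)|\geq\alpha N$ for all large $N$.
\end{enumerate}
When the condition fails, the level is said to be below $\alpha$. A sequence is \emph{deep} for a notion if its level is at least some $\alpha>0$.
\end{definition}

\section{Champernowne Sequences}\label{sec:lower}

A \emph{Champernowne sequence} is a concatenation $x_1x_2x_3\cdots$ in which every non-empty string is listed exactly once, shorter strings before longer ones. Strings of equal length may come in any order. In this section we show that the weak machines cannot compress such a sequence. The reason is that few strings are cheap for a given machine, and the sequence uses each of them only once.

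\begin{definition}
A map $f:\bin^*\to\N\cup\{\infty\}$ is a \emph{cost function} if there is a constant $a$ such that, for all $n\geq1$ and $m\geq0$, at most $an2^m$ strings $x$ of length $n$ have $f(x)<m$.
\end{definition}

\begin{lemma}\label{lem:count}
Let $f$ be a cost function and $S=x_1x_2\cdots$ a Champernowne sequence. If $x_1,\ldots,x_t$ are the strings listed in full in $S\res N$, then $f(x_1)+\cdots+f(x_t)\geq N-o(N)$.
\end{lemma}

\begin{proof}
Fix $0<\varepsilon<1$ and let $n=|x_t|$. Then $t\geq 2^n-1$ and $N\leq(t+1)n$. At most $an^22^{(1-\varepsilon)n}=o(t)$ of the strings $x_1,\ldots,x_t$ cost less than $(1-\varepsilon)n$. So the sum is at least $(t-o(t))(1-\varepsilon)n\geq(1-\varepsilon-o(1))N$.
\end{proof}

The next two lemmas supply cost functions for transducers and for unary stacks.

\begin{lemma}\label{lem:fst}
For each $k$ there is a cost function $f_k$ such that $\D{k}(x_1\cdots x_tu)\geq f_k(x_1)+\cdots+f_k(x_t)$ for all strings $x_1,\ldots,x_t,u$.
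\end{lemma}

\begin{proof}
Let $\ell$ bound the length of the output of one transition of any $T\in\FSTsize{k}$. Let $f_k(x)$ be the least $|y|$ such that $x$ is a prefix of $vT_q(y)$ for some $T\in\FSTsize{k}$, state $q$ and string $v$ with $|v|\leq\ell$. There are finitely many triples $(T,q,v)$, and the triple, $y$ and $|x|$ determine $x$. Hence $f_k$ is a cost function.

Suppose $T(y)=x_1\cdots x_tu$ with $T\in\FSTsize{k}$. Define $y_1,\ldots,y_t$ by letting $y_1\cdots y_i$ be the shortest prefix of $y$ whose output begins with $x_1\cdots x_i$. That output is $x_1\cdots x_iv_i$ with $|v_i|\leq\ell$. With $v_0=\lambda$, each $x_i$ is a prefix of $v_{i-1}T_q(y_i)$ for some $q$, so $|y_i|\geq f_k(x_i)$.
\end{proof}

\begin{lemma}\label{lem:unary}
For each ILUPDC $C$, the map $f(x)=\min_w|C(x\mid w)|$ is a cost function.
\end{lemma}

\begin{proof}
Given $x$ of length $n$ with $f(x)<m$, choose $w$ attaining the minimum. By (P1) and (P2), $x$ is determined by the $n$-view after $w$, the state after $wx$, and $C(x\mid w)$. As the stack is unary, there are $O(n)$ views. So there are $O(n)\cdot|Q|\cdot2^{m+1}$ possibilities for $x$.
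\end{proof}

\begin{theorem}\label{thm:lower}
Let $S$ be a Champernowne sequence, $k\in\N$ and $C$ an ILUPDC. Then each of $\D{k}(S\res N)$, $|C(S\res N)|$ and $|\LZ(S\res N)|$ is at least $N-o(N)$.
\end{theorem}

\begin{proof}
For the first two, apply Lemma \ref{lem:count} to the cost functions of Lemmas \ref{lem:fst} and \ref{lem:unary}. For the third, the phrases of $S$ are exactly $x_1,x_2,\ldots$, because $x_i$ has not been listed before while all its non-empty proper prefixes have. The length of the codeword of a phrase is a cost function, so Lemma \ref{lem:count} applies again.
\end{proof}

\section{Pushdown Depth}\label{sec:upper}

It remains to find one Champernowne sequence on which a binary stack saves almost half of the bits.

\subsection{A Cancelling Compressor}

Fix $0\leq d<k$. On input $x$, the compressor $C_{k,d}$ cuts $0^dx$ into \emph{blocks} of $k$ bits. The padding $0^d$ only serves to position the block boundaries. The stack is also a list of blocks, and each complete input block $a$ is treated by the following rule.
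\begin{quote}
If the top block of the stack is $a$, pop it and write $0$.\\
Otherwise, push $a^{-1}$ and write $1a$.
\end{quote}

\begin{lemma}\label{lem:cancel}
$C_{k,d}$ is an ILPDC. While reading any substring $ww^{-1}$ in which $w$ consists of whole blocks, it writes exactly $(\frac12+\frac1k)|ww^{-1}|$ bits.
\end{lemma}

\begin{proof}
The rule needs no $\lambda$-transitions. With each input bit the machine pops one stack bit, unless it sees $z_0$. Its state holds the part $u$ of the current block read so far and the bits $v$ popped during that block, starting from $(u,v)=(0^d,\lambda)$. On the last bit of a block, $u=a$ and $v$ is the former top block, or $\lambda$ if there was none. In that same transition the machine writes $0$ if $u=v$, and otherwise writes $1u$ and pushes $u^{-1}v$. It then resets $(u,v)$ to $(\lambda,\lambda)$.

The words $0$ and $1a$ form a prefix code. A decoder that keeps its own copy of the stack therefore recovers all complete blocks from the output. The incomplete block is in the final state, so $C_{k,d}$ is lossless.

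By the rule, no block of the stack ever lies directly on its own reversal. It follows that reading $a$ and then $a^{-1}$ restores the stack. Indeed, if $a$ pushes $a^{-1}$, then $a^{-1}$ pops it. If $a$ pops $a$, then the block uncovered, if any, is not $a^{-1}$, so $a^{-1}$ pushes $a$ back. By induction from the middle outwards, reading $ww^{-1}=a_1\cdots a_ta_t^{-1}\cdots a_1^{-1}$ restores the stack. Hence $t$ of these $2t$ blocks are pops and $t$ are pushes, and the output has $t+t(k+1)=(\frac12+\frac1k)2tk$ bits.
\end{proof}

\subsection{Separation from Finite-State and Lempel-Ziv Depth}

We now order the strings of each length so that nearly all of them fall into segments of the form $ww^{-1}$. The segments are short compared with what precedes them, and their lengths are divisible by ever higher powers of two.

\begin{theorem}\label{thm:main}
There is a Champernowne sequence $S$ such that PD-depth$(S)\geq1/2-\beta$ for every $0<\beta<1/2$, while $S$ is neither FS-deep nor LZ-deep.
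\end{theorem}

\begin{proof}
There are $p_n=2^{\lceil n/2\rceil}$ palindromes of length $n$. Let $P_n$ be their concatenation in lexicographic order. The other strings of length $n$ form $(2^n-p_n)/2$ pairs $\{x,x^{-1}\}$, and this number is a multiple of $p_n/2$. List the smaller member of each pair in lexicographic order, and cut the list into groups of $p_n/2$ strings. Let $w_1,\ldots,w_r$ be the concatenations of the groups, and put
\[
S_n=P_n\;w_1w_1^{-1}\;w_2w_2^{-1}\cdots w_rw_r^{-1}.
\]
We call each $w_iw_i^{-1}$ a \emph{segment}. Since $w_i^{-1}$ lists the reversals of the strings in $w_i$, the string $S_n$ lists every string of length $n$ once. So
\[
S=S_1S_2S_3\cdots=0\;1\quad 00\;11\;01\;10\quad 000\;010\;101\;111\;001\;011\;110\;100\quad\cdots
\]
is a Champernowne sequence.

Given $\beta$, choose $k=2^s$ with $1/k<\beta$. For $n>2s$, both $|P_n|=np_n$ and $|w_i|=np_n/2$ are multiples of $k$. Choose $0\leq d<k$ so that $k$ divides $d+|S_1\cdots S_{2s}|$. Then Lemma \ref{lem:cancel} applies to $C_{k,d}$ on every segment from $S_{2s+1}$ onwards.

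Suppose $S\res N$ ends in $S_n$, so that $N\geq2^{n-1}$. Apart from complete segments of this kind, $S\res N$ contains only the fixed prefix $S_1\cdots S_{2s}$, palindromes of length at most $n$, and at most one incomplete segment. These account for $O(n2^{n/2})=o(N)$ bits, and $C_{k,d}$ writes at most $k+1$ bits on any block. Therefore
\[
|C_{k,d}(S\res N)|\leq\Big(\frac12+\frac1k\Big)N+o(N).
\]
By Theorem \ref{thm:lower}, every ILUPDC $C$ has $|C(S\res N)|-|C_{k,d}(S\res N)|\geq(1/2-\beta)N$ for all large $N$.

Finally, take $j$ such that $\FSTsize{j}$ contains the identity transducer $I$. For every $j'$, Theorem \ref{thm:lower} gives
\[
\D{j}(S\res N)-\D{j'}(S\res N)\leq o(N)
\quad\text{and}\quad
|I(S\res N)|-|\LZ(S\res N)|\leq o(N).
\]
So $S$ is neither FS-deep nor LZ-deep.
\end{proof}

\begin{remark}\label{rem:normal}
A sequence is normal if and only if every ILFST writes at least $N-o(N)$ bits on its prefixes of length $N$ \cite{BH}. Thus $S$ is a normal binary sequence that ILPDCs compress to ratios arbitrarily close to $1/2$.
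\end{remark}

\section{The Remaining Separations}\label{sec:converse}

Two further sequences complete the comparison of the three notions. Throughout this section, $C_1,C_2,\ldots$ is an enumeration of the ILPDCs, and $f_k$ is as in Lemma \ref{lem:fst}.

\subsection{Finite-State Depth}

The first sequence gives Theorems 4.6 and 5.6 of \cite{JM}. As in that paper, it alternates periodic stretches with incompressible ones.

\begin{theorem}
There is a sequence $A$ such that FS-depth$(A)\geq1-\beta$ for every $0<\beta<1$, while $A$ is neither PD-deep nor LZ-deep.
\end{theorem}

\begin{proof}
Since $f_j$ is a cost function, for each $j\geq5$ there is a string $r_j$ with $|r_j|\geq j$ and $f_j(r_j)\geq(1-1/j)|r_j|$. Choose $j'$ such that $\FSTsize{j'}$ contains the transducer that decodes $0$ as $r_j$ and $1b$ as the bit $b$. Let $j_1,j_2,\ldots$ list every integer $j\geq5$ infinitely often. At stage $t$, with $j=j_t$, we extend the current prefix $u$ twice.

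First extend it to $z=ur_j^M$, where $M=|u|+1$, and put $L=M|r_j|$. Lemma \ref{lem:fst} gives $\D{j}(z)\geq(1-1/j)L$. On the other hand $\D{j'}(z)\leq2|u|+M\leq3L/j$, and $|z|\leq(1+1/j)L$. Hence for all $k\leq j$,
\[
\D{k}(z)-\D{j'}(z)\geq(1-4/j)L\geq(1-5/j)|z|.
\]
Each $j$ recurs infinitely often, so taking $j\geq\max(k,5/\beta)$ proves the claim on FS-depth.

Next extend $z$ to a string of some length $N$ on which each of $C_1,\ldots,C_t$ and $\LZ$ writes at least $(1-1/t)N$ bits. This is possible for large $N$, since by losslessness only $O(2^{(1-1/t)N})$ of the $2^{N-|z|}$ extensions fail. Along the prefixes obtained in this way, any fixed ILPDC and $\LZ$ save at most $o(N)$ bits over the identity. So $A$ is neither PD-deep nor LZ-deep.
\end{proof}

\subsection{Lempel-Ziv Depth}

The second sequence gives Theorems 5.4 and 5.8 of \cite{JM}. Its construction is that of \cite[Theorem 1]{MMP}, with a union bound in place of Kolmogorov complexity. Pieces are drawn from a small pool, which helps $\LZ$, and each piece is chosen to be expensive for the pushdown compressors at that moment.

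\begin{theorem}
There is a normal sequence $B$ such that LZ-depth$(B)\geq1-\beta$ for every $0<\beta<1$, while $B$ is neither PD-deep nor FS-deep.
\end{theorem}

\begin{proof}
Let $E_{j,n}(w)$ be the set of $x\in\bin^n$ such that $f_i(x)$ or $|C_i(x\mid w)|$ is less than $n-\sqrt n$ for some $1\leq i\leq j$. Fix $j$. By Lemma \ref{lem:fst} and (P1), this set has $O(n2^{n-\sqrt n})$ elements, uniformly in $w$. By (P2), only $2^{O(n)}$ different sets arise as $w$ varies. So there are $n_1$ and a function $j(n)\to\infty$ such that, for $n\geq n_1$, the sets $E_{j(n),n}(w)$ have at most $2^{n-1}$ elements each and number fewer than $2^{n^2}$. If $n^2$ strings of length $n$ are drawn independently and uniformly, they all fall in a given one of these sets with probability at most $2^{-n^2}$. Hence some set $X_n\subseteq\bin^n$ of at most $n^2$ strings is contained in none of them.

Let $B=B_{n_1}B_{n_1+1}\cdots$, where $B_n$ consists of $n^6$ pieces. Each piece is chosen from $X_n\setminus E_{j(n),n}(w)$, where $w$ is the prefix of $B$ before it. If $B\res N$ ends in $B_n$, then $N=\Theta(n^8)$. For fixed $i$, all but finitely many pieces $x$ cost at least $|x|-\sqrt{|x|}$, both for $f_i$ and for $C_i$. Therefore $\D{i}(B\res N)$ and $|C_i(B\res N)|$ are at least $N-o(N)$. Comparison with the identity shows that $B$ is neither FS-deep nor PD-deep, and $B$ is normal by the criterion in Remark \ref{rem:normal}.

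Now count the distinct $\LZ$ phrases that start in $B_m$. At most one runs past its end. Of the others, at most $|B_m|/m=m^6$ are longer than $m$. Each of the rest is determined by two elements of $X_m$, a starting position in the first and a length at most $m$, which leaves at most $m^6$ possibilities. So $B\res N$ has $O(n^7)$ phrases, and $|\LZ(B\res N)|=O(n^7\log n)=o(N)$. Every ILFST is one of the $C_i$, so LZ-depth$(B)\geq1-\beta$.
\end{proof}

\end{document}
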